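# Directional Derivatives of Convex Operators: The Normal Cones for Which Zajíček's Theorem Holds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y$ be a Banach space ordered by a closed normal cone $K$, and let $X$ be a separable Banach space of dimension at least two. We consider convex operators from $X$ to $Y$ which are locally order bounded from above. If $K$ has interior points, these are exactly the continuous convex operators. We prove that they all have directional derivatives outside countably many delta-convex hypersurfaces if and only if a monotone convergence theorem holds for $K$-valued step functions. In that case they are even Gâteaux differentiable outside such a set. Otherwise some convex operator on the plane lacks a directional derivative at every point of a $C^1$ curve which meets each delta-convex curve in a set of length zero.

The condition holds for every closed normal cone in an Asplund space or in a subspace of a space with an unconditional basis, and for the positive cone of a Banach lattice not containing $C[0,1]$. It can fail in a space not containing $\ell_1$, even though all convex operators of one real variable into that space are differentiable outside a countable set.

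**Key words:** Vector optimization, convex operator, directional derivative, normal cone, delta-convex hypersurface, decrease direction

**AMS Subject Classification:** 46G05, 46B40, 90C29, 90C48

## 1. Introduction

First order conditions in convex optimization rest on the convergence of monotone difference quotients. For a real objective this convergence is automatic. For an objective with values in an infinite dimensional ordered space it depends on the space and on the ordering cone.

The study of this dependence goes back to Valadier [1]. Topchishvili, Maisuradze and Ehrgott [2] proved that a convex operator has directional derivatives everywhere if its range space is a weakly sequentially complete Banach space with a closed normal cone. They used this to describe the cone of decrease directions. The property behind such results is regularity of the cone, that is, norm convergence of decreasing positive sequences (see Borwein [3] and Németh [4]). The connections with weak sequential completeness and with copies of $c_0$ were examined in [5, 6]. Without regularity, directional derivatives can fail to exist, and the question becomes how large the set of failure can be.

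The scalar theory provides the standard of comparison. Zajíček [7] showed that a continuous convex function on a separable Banach space is Gâteaux differentiable outside countably many delta-convex (DC) hypersurfaces, and that no smaller class of sets will do. For convex operators, generic differentiability theorems are due to Borwein [3] and Kirov [8]. The work closest to ours is that of Veselý and Zajíček [9], who replaced first category by stronger notions of smallness, notably for countably Daniell (regular) cones. The regular case of our results belongs to this earlier work, as does the idea of testing differentiability with one positive functional.

We determine exactly the closed normal cones for which Zajíček's theorem extends to locally order bounded convex operators on separable Banach spaces of dimension at least two. We call them Dini cones. For any other closed normal cone, the set where a one-sided directional derivative is missing can already be too large. To our knowledge this characterization, the construction proving its necessity, and the example separating the line from the plane are new.

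Section 2 collects the tools. In Section 3 we construct operators with large exceptional sets. Section 4 contains the main result, Theorem 2, and a division of closed normal cones into three classes, the first of which covers the existence theorem of [2]. Section 5 treats decrease directions. In Section 6 we exhibit large classes of Dini cones and give the example.

All spaces are real, and $r_+=\max(r,0)$.

## 2. Basic Facts and Auxiliary Results

Throughout, $X$ and $Y$ are Banach spaces and $K\subset Y$ is a closed convex cone. We write $y\le z$ if $z-y\in K$, and $[y,z]$ for the order interval. The cone is assumed to be *normal*: there is a constant $C$ such that $0\le y\le z$ implies $\|y\|\le C\|z\|$. Interior points are required only where this is stated.

Let $K^*$ be the cone of positive continuous functionals. Since $K$ is closed, inequalities in $Y$ can be tested on $K^*$. By Krein's theorem (see [10]), each $y^*\in Y^*$ is a difference of two elements of $K^*$ with norms at most a fixed multiple of $\|y^*\|$. After an equivalent renorming we may therefore assume that

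$$\|y\|=\max_{p\in B}|p(y)|,\qquad y\in Y, \tag{1}$$

for a weak\* compact set $B\subset K^*$. In particular, $\pm y\le z$ implies $\|y\|\le\|z\|$.

The first lemma is standard. Part (i) is a form of Dini's theorem (compare [11]).

**Lemma 1.** (i) *If $(y_k)$ is a decreasing sequence in $K$ and $\|y_k\|\ge c$ for all $k$, then some $q\in B$ satisfies $q(y_k)\ge c$ for all $k$.*

(ii) *For each closed separable subspace $Z\subset Y$ there is $p\in K^*$ with $p(z)>0$ for all nonzero $z\in K\cap Z$.*

*Proof.* (i) The sets $\{q\in B:q(y_k)\ge c\}$ are nonempty, compact and decreasing.

(ii) We may assume $K\cap Z\ne\{0\}$. Let $(z_j)$ be dense among the unit vectors of $K\cap Z$. Choose $p_j\in B$ with $p_j(z_j)=1$ and put $p=\sum2^{-j}p_j$. q.e.d.

**Definition 1.** A functional $p\in K^*$ *detects* a decreasing sequence $(y_k)$ in $K$ if $\inf_kp(y_k)>0$. It is a *Dini functional* for a set $M\subset Y$ if it detects every decreasing sequence in $M\cap K$ which does not tend to zero in norm. The cone $K$ is a *Dini cone* if every countable subset of $K$ has a Dini functional.

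Call a family of sequences *detectable* if one functional detects all its members. A countable union of detectable families is detectable, since functionals $p_j$ can be combined into $\sum2^{-j}p_j/(1+\|p_j\|)$.

The cone is *regular* if every decreasing sequence in $K$ converges in norm. In that case Lemma 1(ii) gives a Dini functional for each separable subspace. Thus regular cones are Dini cones.

A *step function* on $[0,1)$ is one which is constant on each interval of a finite partition into half-open intervals.

**Lemma 2.** *If $K$ is not a Dini cone, there are $e\in K$, $c>0$ and step functions $w_k:[0,1)\to K$ such that*

$$e\equiv w_0\ge w_1\ge\cdots,\qquad \|w_k(s)\|\ge c\ \text{ for all }k,s,\qquad \Big\|\int_0^1w_k\Big\|\le\tfrac12\,32^{-k}\ \text{ for }k\ge1 .$$

*Proof.* Let $M\subset K$ be countable and have no Dini functional. By the remark on countable unions, there is $c>0$ such that the family $\Sigma$ of decreasing sequences in $M$ with all norms at least $c$ is not detectable.

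For $y\in M$ let $\Sigma(y)$ consist of the members of $\Sigma$ in which $y$ occurs. Put

$$D=\{y\in M:\Sigma(y)\text{ is not detectable}\},\qquad \Sigma'=\bigcup_{y\in M\setminus D}\Sigma(y).$$

The family $\Sigma'$ is detectable, so $D\neq\emptyset$. Every element of $D$ has norm at least $c$. We claim that

$$0\in\overline{\operatorname{conv}}\,(D\cap[0,y])\qquad\text{for every }y\in D. \tag{2}$$

Otherwise some functional is at least $1$ on $D\cap[0,y]$. Writing it as $p-q$ with $p,q\in K^*$, we get $p\ge1$ on this set. Each member of $\Sigma(y)\setminus\Sigma'$ eventually lies in $D\cap[0,y]$, so $p$ detects it. Then $\Sigma(y)$ is detectable, contrary to $y\in D$.

Take $e\in D$ and $w_0\equiv e$. Suppose that $w_{k-1}$ equals $y\in D$ on an interval $I$ of its partition. By (2), some finite convex combination $\sum\mu_iy_i$ of elements of $D\cap[0,y]$ has norm at most $\frac12 32^{-k}$. Split $I$ into intervals of lengths $\mu_i|I|$ and let $w_k=y_i$ on the $i$-th one. Doing this for every $I$ defines $w_k$. q.e.d.

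**Definition 2.** An operator $F:X\to Y$ is *convex* if $p\circ F$ is convex for all $p\in K^*$. This is equivalent to the usual inequality in the order of $Y$. It is *locally $K$-bounded* if each point has a neighbourhood on which $F\le z$ for some $z\in Y$.

For a convex operator $F$ put

$$Q_F(x,h,t)=\frac{F(x+th)-F(x)}{t}\quad(t\ne0),$$

$$S_F(x,h,t)=Q_F(x,h,t)-Q_F(x,h,-t)\quad(t>0).$$

Both are nondecreasing in $t$, and $S_F\ge0$. The *directional derivative* $F'(x,h)$ is the norm limit of $Q_F(x,h,t)$ as $t\downarrow0$. We use three sets:

- $E(F)$ is the set of $x$ at which $F'(x,h)$ fails to exist for some $h$;
- $N(F)$ is the set of $x$ at which $F$ is not Gâteaux differentiable, so that $E(F)\subset N(F)$;
- $L_F(x)$ is the set of $h$ for which $Q_F(x,h,t)$ has a two-sided limit as $t\to0$.

**Lemma 3.** *Let $F,G:X\to Y$ be convex.*

(i) *We have $h\in L_F(x)$ if and only if $S_F(x,h,1/k)\to0$. If $F$ is continuous, then $x\notin N(F)$ if and only if $L_F(x)=X$.*

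(ii) *$E(F)\subset E(F+G)$.*

(iii) *If $F$ is locally $K$-bounded, then each point has an open neighbourhood $U$ such that, for some $e\in K$,*

$$\pm(F(x)-F(x'))\le\|x-x'\|\,e,\qquad x,x'\in U. \tag{3}$$

*In particular $F$ is continuous.*

(iv) *If $\operatorname{int}K\neq\emptyset$ and $F$ is continuous, then $F$ is locally $K$-bounded. If $\dim X<\infty$, then $F-A$ is locally $K$-bounded for some affine map $A$.*

*Proof.* (i) For $0<|r|\le t$, the vector $Q_F(x,h,r)$ lies between $Q_F(x,h,-t)$ and $Q_F(x,h,t)$. The first claim follows from (1) and the Cauchy criterion.

If $L_F(x)=X$, then $p(F'(x,\cdot))$ is sublinear and odd for each $p\in K^*$. Hence $F'(x,\cdot)$ is linear. Its continuity follows from $F(x)-F(x-h)\le F'(x,h)\le F(x+h)-F(x)$. The converse is clear.

(ii) For $0<r<t$ we have

$$0\le Q_F(x,h,t)-Q_F(x,h,r)\le Q_{F+G}(x,h,t)-Q_{F+G}(x,h,r),$$

and the Cauchy criterion applies again.

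(iii) Let $F\le z$ on the ball of radius $2r$ about $x_0$, and put $w=z-F(x_0)\in K$. For $p\in K^*$, convexity gives $|p(F(x)-F(x_0))|\le p(w)$ on this ball. By the usual scalar estimate, $p\circ F$ has Lipschitz constant at most $2p(w)/r$ on the ball of radius $r$. Take $e=2w/r$.

(iv) If $e\in\operatorname{int}K$, continuity gives $F\le F(x_0)+e$ near $x_0$.

If $\dim X<\infty$, let $A$ agree with $F$ at the vertices of a simplex $\Delta$ with an interior point $x_0$. Then $H=F-A\le0$ on $\Delta$. Given $x$, choose $\mu\in(0,1)$ with $x_1=\mu x+(1-\mu)x_0\in\Delta$. Then

$$\mu H(x)\in H(x_1)-(1-\mu)H(x_0)+K\subset K-K .$$

So the values of $H$ at finitely many points have a common upper bound. It bounds $H$ on the convex hull of these points. q.e.d.

**Definition 3.** A *DC hypersurface* in $X$ is a set

$$\{z+(\varphi_1(z)-\varphi_2(z))v:\ z\in X_1\}, \tag{4}$$

where $X_1$ is a closed subspace of codimension one, $v\notin X_1$, and $\varphi_1,\varphi_2$ are Lipschitz convex functions on $X_1$. In the plane we speak of *DC curves*. A set is *DC-small* if it can be covered by countably many DC hypersurfaces.

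**Zajíček's Theorem** [7]. *A subset of a separable Banach space is DC-small if and only if it is contained in $N(f)$ for some continuous convex real function $f$ on that space.*

## 3. Construction of Exceptional Sets

We begin with the sets that are exceptional for every non-regular cone. The proof combines a familiar construction on the line (compare [4, 5]) with the way scalar functions are made singular along a DC hypersurface in [7].

**Lemma 4.** *If $K$ is not regular, then every DC-small subset of $X$ is contained in $E(F)$ for some locally $K$-bounded convex operator $F:X\to Y$.*

*Proof.* Let $(y_k)$ be a divergent decreasing sequence in $K$. Define $y(r)=0$ for $r\le0$, $y(r)=y_k$ for $1/(k+1)!<r\le1/k!$, and $y(r)=y_1$ for $r>1$. The operator $\theta(t)=\int_0^ty(r)\,dr$ is convex and has slopes in $[0,y_1]$. Since

$$\|k!\,\theta(1/k!)-y_k\|\le\|y_1\|/(k+1),$$

the derivative $\theta'(0,1)$ does not exist.

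Consider a hypersurface (4). For $x=z+tv$ put $f_1(x)=\varphi_1(z)$, $f_2(x)=t+\varphi_2(z)$ and

$$\Phi(x)=\theta(f_2(x)-f_1(x))+f_1(x)y_1 .$$

For $p\in K^*$, the function $(a,b)\mapsto p(\theta(b-a))+a\,p(y_1)$ is convex and is nondecreasing in each variable. Hence $\Phi$ is convex. At a point $x$ of the hypersurface we have $\Phi(x+tv)-\Phi(x)=\theta(t)$, so $x\in E(\Phi)$. Also $\pm\Phi(x)\le C(1+\|x\|)y_1$ for some $C>0$.

Given countably many hypersurfaces, take the corresponding $\Phi_j$ and $C_j$. By Lemma 3(ii), the operator $F=\sum2^{-j}\Phi_j/C_j$ has the required properties. q.e.d.

For a cone that is not Dini we can go further. The functions of Lemma 2 are large at every point, so they can produce a kink along a whole curve. Their integrals are small, so the corrections needed to keep the operator convex while the curve is bent more and more form a convergent series.

**Theorem 1.** *Suppose that the closed normal cone $K$ is not a Dini cone. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(t)/t\to\infty$ as $t\downarrow0$. Then there are a locally $K$-bounded convex operator $F:\mathbb R^2\to Y$ and a function $g\in C^1(\mathbb R)$, with graph $\Gamma$, such that:*

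1. *$|g'(s)-g'(s')|\le\omega(|s-s'|)$ for $s\neq s'$;*
2. *$\Gamma$ meets every DC curve in a set of length zero;*
3. *$\Gamma\subset E(F)$.*

*Proof.* **Step 1. Smoothing.** Take $e,c,w_k$ from Lemma 2 and extend each $w_k$ with period $1$. For $k\ge1$ choose a smooth $1$-periodic function $\chi_k$ with values in $[0,1]$. We require that it equal $1$ near the partition points of $w_k$ and that $\|e\|\int_0^1\chi_k\le\frac1232^{-k}$. Put

$$v_0\equiv e,\qquad v_k=\chi_kv_{k-1}+(1-\chi_k)w_k .$$

By induction $w_k\le v_k\le v_{k-1}\le e$. Also $v_k\le\chi_ke+w_k$. Therefore

$$\|v_k(s)\|\ge c,\qquad\Big\|\int_0^1v_k\Big\|\le32^{-k}\qquad(k\ge1). \tag{5}$$

Each $v_k$ is a finite sum of vectors from $[0,e]$ with smooth periodic coefficients. So there is $M_k\ge1$ with $\pm v_k'\le M_ke$ and $\pm v_k''\le M_ke$.

**Step 2. The curve.** We use a lacunary series of Weierstrass type. Choose numbers $a_k>0$ successively, so small that, with $\lambda_k=4^k/\sqrt{a_k}$,

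$$a_{k+1}\le a_k/5,\qquad 32^kt\le\omega(t)\ \text{ for }0<t\le2/\lambda_k, \tag{6}$$

$$9\cdot32^ka_kM_k^2+2\cdot4^k\sqrt{a_k}\,M_k+3a_kM_k\le2^{-k}. \tag{7}$$

Put $d_k(s)=a_k(2+\cos\lambda_ks)$, $g_0=0$, $g_k=g_{k-1}-d_k$ and $g=\lim g_k$. Then

$$a_k\le d_k\le3a_k,\qquad|d_k'|\le4^k\sqrt{a_k}\le2^{-k},\qquad|d_k''|\le16^k,\qquad|g_k''|\le2\cdot16^k .$$

Thus $g$ is $C^1$ and $|g'|\le1$. For $\delta=|s-s'|>0$, condition (6) gives

$$|d_k'(s)-d_k'(s')|\le16^k\min(\delta,2/\lambda_k)\le2^{-k}\omega(\delta).$$

Summing over $k$ proves assertion 1.

**Step 3. Intersections with DC curves.** Let $C$ be a DC curve. A convex function of one variable has a second order expansion almost everywhere. Hence, outside a subset $C_0\subset C$ of length zero, each $x\in C$ lies on a line whose distance from $y\in C$ is $O(|y-x|^2)$ as $y\to x$.

Suppose that $W=\{s:(s,g(s))\in C\}$ has positive measure. Choose a density point $s_0\in W$ with $(s_0,g(s_0))\notin C_0$. The corresponding line is not vertical, because $g$ is Lipschitz and $s_0$ is not isolated in $W$. So there are an affine function $\ell$ and a constant $A$ such that

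$$|g(s)-\ell(s)|\le A(s-s_0)^2\qquad\text{for }s\in W\text{ near }s_0 .$$

Put $r=\pi/\lambda_k$. The points of $[s_0-r,s_0+r]$ at which $\cos\lambda_ks\ge\frac12$ form a set of measure $2r/3$. By density, for large $k$ this set contains a point $s$ with $s-r,s,s+r\in W$. Write $\Delta f=f(s+r)+f(s-r)-2f(s)$. The preceding estimate gives $|\Delta g|\le16Ar^2$.

On the other hand,

$$|\Delta d_k|\ge2a_k,\qquad\sum_{j>k}|\Delta d_j|\le4\sum_{j>k}a_j\le a_k,\qquad\sum_{j<k}|\Delta d_j|\le\frac{16^kr^2}{15}.$$

Since $a_k=16^kr^2/\pi^2$, we obtain

$$16A\ge16^k\Big(\frac1{\pi^2}-\frac1{15}\Big)$$

for all large $k$, which is impossible. This proves assertion 2.

**Step 4. The operator.** For $(s,u)\in\mathbb R^2$ and $k\ge1$ define

$$\rho_k(s,u)=(u-g_k(s))_+-(u-g_{k-1}(s))_+,$$

$$\psi_k(s,u)=32^{-k}\eta_k(u-g_k(s))+2^{1-k}s^2,\qquad\text{where }\eta_k(z)=\sqrt{z^2+9a_k^2},$$

$$H_k(s,u)=\rho_k(s,u)v_k(s)+\psi_k(s,u)e+2\cdot16^k\int_0^s(s-r)v_k(r)\,dr .$$

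We have $0\le\rho_k\le3a_k$. By (5), positivity and periodicity, the last integral has norm at most $|s|(|s|+1)32^{-k}$. Hence the series

$$F_0(s,u)=u_+e+\sum_{k\ge1}H_k(s,u)$$

converges locally uniformly.

**Step 5. Convexity.** Fix $p\in K^*$. If $p(e)=0$, then $p\circ F_0=0$. We may therefore assume $p(e)=1$. Put $b_k=p\circ v_k$. Then $1=b_0\ge b_1\ge\dots\ge0$ and $|b_k'|,|b_k''|\le M_k$.

Let $\partial^2$ denote the second derivative in a direction $(\alpha,\beta)$, and put $\tau=\beta-\alpha g_k'(s)$. Since $|\eta_k'|\le1$,

$$\partial^2\psi_k=32^{-k}\big(\eta_k''\tau^2-\eta_k'g_k''\alpha^2\big)+2^{2-k}\alpha^2\ \ge\ 32^{-k}\eta_k''\tau^2+2^{1-k}\alpha^2 .$$

Off the graphs of $g_k$ and $g_{k-1}$ we therefore have

$$\partial^2(p\circ H_k)\ \ge\ \partial^2(\rho_kb_k)+32^{-k}\eta_k''\tau^2+\big(2^{1-k}+2\cdot16^kb_k\big)\alpha^2 . \tag{8}$$

We check that the right side is nonnegative in each of three regions.

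If $u<g_k(s)$, then $\rho_k=0$ and there is nothing to prove.

If $u>g_{k-1}(s)$, then $\rho_k=d_k$, and (7) gives

$$\partial^2(\rho_kb_k)=(d_k''b_k+2d_k'b_k'+d_kb_k'')\alpha^2\ge-(16^kb_k+2^{-k})\alpha^2 .$$

If $g_k(s)<u<g_{k-1}(s)$, then $\rho_k=u-g_k(s)\in(0,3a_k)$, and

$$\partial^2(\rho_kb_k)=-g_k''b_k\alpha^2+2b_k'\tau\alpha+\rho_kb_k''\alpha^2\ge-2\cdot16^kb_k\alpha^2-2M_k|\tau\alpha|-3a_kM_k\alpha^2 .$$

For $0\le z\le3a_k$ we have $\eta_k''(z)=9a_k^2(z^2+9a_k^2)^{-3/2}\ge1/(9a_k)$. Completing the square gives

$$32^{-k}\eta_k''\tau^2-2M_k|\tau\alpha|\ge-9\cdot32^ka_kM_k^2\alpha^2 .$$

By (7), the right side of (8) is again nonnegative.

Now let $f_n=u_++\sum_{k=1}^np\circ H_k$. This function is continuous. Off the pairwise disjoint graphs of $g_0,\dots,g_n$ it is smooth, with positive semidefinite Hessian. Near a point of the graph of $g_k$ it is a smooth function plus

$$\max\{0,\ (u-g_k(s))(b_k(s)-b_{k+1}(s))\},$$

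where $b_{n+1}$ is replaced by $0$. Here we used $b_k\ge b_{k+1}$. Thus $f_n$ is locally a maximum of two smooth functions. Along any line, its left derivative is at most its right derivative.

The functions $g_k$ are real analytic. So a line which is not one of these finitely many graphs meets them in a locally finite set, and $f_n$ is convex on it. By continuity $f_n$ is convex on the remaining lines too. Letting $n\to\infty$, we see that $p\circ F_0$ is convex. Hence $F_0$ is convex.

**Step 6. The inclusion $\Gamma\subset N(F_0)$.** Fix $s$. By (5) and Lemma 1(i), there is $q\in B$ with $q(v_k(s))\ge c$ for all $k\ge0$. The function $u\mapsto q(F_0(s,u))$ is the sum of a convex function and

$$\zeta(u)=u_+q(e)+\sum_{k\ge1}\rho_k(s,u)\,q(v_k(s)).$$

The nonnegative coefficients $u_+,\rho_1,\rho_2,\dots$ add up to $(u-g(s))_+$. So $\zeta(u)=0$ for $u\le g(s)$, and $\zeta(g(s)+t)\ge ct$ for $t>0$. With $x=(s,g(s))$ and $h=(0,1)$ we get

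$$\|S_{F_0}(x,h,t)\|\ge c\qquad\text{for all }t>0. \tag{9}$$

**Step 7. Removing the remaining directional derivatives.** Let $Z$ be the closed linear span of $F_0(\mathbb R^2)$. It is separable, so we can take $p$ from Lemma 1(ii).

Suppose that $x\in\Gamma\setminus E(F_0)$. By (9), $F_0'(x,h)+F_0'(x,-h)$ is a nonzero element of $K\cap Z$. Hence $x\in N(p\circ F_0)$. By Zajíček's Theorem, $\Gamma\setminus E(F_0)$ is DC-small.

The cone is not regular, since it is not a Dini cone. Lemma 4 gives a convex operator $F_1$ with $\Gamma\setminus E(F_0)\subset E(F_1)$. By Lemma 3(ii), $\Gamma\subset E(F_0+F_1)$. By Lemma 3(iv), subtracting an affine map makes $F_0+F_1$ locally $K$-bounded, and this does not change its exceptional set. q.e.d.

**Remark.** Assertion 1 cannot be strengthened to Lipschitz continuity of $g'$. A function with Lipschitz derivative is locally a difference of Lipschitz convex functions, which would contradict assertion 2.

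## 4. Existence of Directional Derivatives

We can now prove the main result.

**Theorem 2.** *Let $X$ be a separable Banach space with $\dim X\ge2$, and let $Y$ be a Banach space ordered by a closed normal cone $K$. The following are equivalent.*

(a) *$K$ is a Dini cone.*

(b) *If $w_1\ge w_2\ge\cdots$ are step functions from $[0,1)$ to $K$ and $\|\int_0^1w_k\|\to0$, then $\|w_k(s)\|\to0$ for almost every $s$.*

(c) *For every locally $K$-bounded convex operator $F:X\to Y$ there is $p\in K^*$ such that $L_F(x)=L_{p\circ F}(x)$ for all $x\in X$.*

(d) *Every locally $K$-bounded convex operator $F:X\to Y$ is Gâteaux differentiable outside a DC-small set.*

(e) *For every locally $K$-bounded convex operator $F:X\to Y$ there is a DC-small set outside which $F'(x,h)$ exists for all $h\in X$.*

*If $\operatorname{int}K\ne\emptyset$, then "locally $K$-bounded" may be replaced by "continuous". If $\dim X<\infty$, it may be omitted.*

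*Proof.* The last two sentences follow from Lemma 3(iii) and (iv).

(a)⇒(b). Let $p$ be a Dini functional for the countable set of values of all the $w_k$. The nonnegative functions $p\circ w_k$ decrease and their integrals tend to zero. So $p(w_k(s))\to0$ almost everywhere, and at these points $\|w_k(s)\|\to0$.

(b)⇒(a). This follows from Lemma 2.

(a)⇒(c). Cover $X$ by countably many open sets $U_j$ on which (3) holds with vectors $e_j\in K$. Let $X_0$ be a countable dense subset of $X$. Let $p$ be a Dini functional for the countable set

$$M=\{S_F(x',h',1/k)+3\cdot2^{-k}e_j:\ x',h'\in X_0,\ \ j,k\ge1\}.$$

Clearly $L_F(x)\subset L_{p\circ F}(x)$. Conversely, let $h\in L_{p\circ F}(x)$ and put $y_k=S_F(x,h,1/k)$. This sequence decreases and $p(y_k)\to0$.

Choose $j$ with $x\in U_j$, and consider only those $k$ beyond which $x\pm h/k\in U_j$. By (3), there are $x_k,h_k\in X_0$ such that

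$$\pm\big(S_F(x_k,h_k,1/k)-y_k\big)\le2^{-k}e_j .$$

The vectors $m_k=S_F(x_k,h_k,1/k)+3\cdot2^{-k}e_j$ belong to $M$ and satisfy

$$y_k+2\cdot2^{-k}e_j\le m_k\le y_k+4\cdot2^{-k}e_j .$$

It follows that $m_{k+1}\le m_k$ and $p(m_k)\to0$. Hence $\|y_k\|\le\|m_k\|\to0$. By Lemma 3(i), $h\in L_F(x)$.

(c)⇒(d). By Lemma 3, $F$ is continuous and $N(F)=N(p\circ F)$. Apply Zajíček's Theorem.

(d)⇒(e). This holds because $E(F)\subset N(F)$.

(e)⇒(a). Suppose that $K$ is not a Dini cone. Take $F$ and $\Gamma$ from Theorem 1, say with $\omega(t)=\sqrt t$. Let $P:X\to\mathbb R^2$ be a bounded linear surjection. Then $F\circ P$ is convex and locally $K$-bounded, and $P^{-1}(\Gamma)\subset E(F\circ P)$. It suffices to show that $P^{-1}(\Gamma)$ is not DC-small.

Suppose it is. Then $P^{-1}(\Gamma)\subset N(f)$ for a continuous convex function $f$ on $X$. Let $(h_j)$ be dense in $X$, with $Ph_j\ne0$. Since $f'(x,\cdot)$ is continuous, the closed sets

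$$\{x\in P^{-1}(\Gamma):\ S_f(x,h_j,t)\ge1/m\text{ for all }t>0\},\qquad j,m\ge1,$$

cover $P^{-1}(\Gamma)$. By Baire's theorem one of them, with index $j$ say, contains a relative neighbourhood of some $x_0\in P^{-1}(\Gamma)$.

Choose a linear right inverse $R$ of $P$ with $RPh_j=h_j$. The convex function $\xi\mapsto f(x_0+R(\xi-Px_0))$ on $\mathbb R^2$ is nondifferentiable at every point of $\Gamma$ near $Px_0$. By Zajíček's Theorem, an arc of $\Gamma$ is DC-small. This contradicts assertion 2 of Theorem 1. q.e.d.

**Corollary 1.** *Let $X$, $Y$ and $K$ be as in Theorem 2. Call a set exceptional if it is contained in $E(F)$ for some locally $K$-bounded convex $F:X\to Y$.*

1. *If $K$ is regular, only the empty set is exceptional.*
2. *If $K$ is a Dini cone but is not regular, the exceptional sets are exactly the DC-small sets.*
3. *If $K$ is not a Dini cone, all DC-small sets are exceptional, and so is some closed set which is not DC-small.*

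*Proof.* If $K$ is regular, the decreasing sequence $Q_F(x,h,1/k)-Q_F(x,h,-1)$ in $K$ converges. By monotonicity in $t$, the derivative $F'(x,h)$ exists. The other assertions follow from Lemma 4, Theorem 2 and the proof of (e)⇒(a). q.e.d.

The first case is the known one, and its proof uses neither a topology on $X$ nor boundedness of $F$. It contains [2, Theorem 1], because a weakly sequentially complete space has no subspace isomorphic to $c_0$, and so its closed normal cones are regular (see the proof of Theorem 3).

## 5. The Cone of Decrease Directions

Assume here that $\operatorname{int}K\neq\emptyset$. As in [2], a vector $h$ is a *decrease direction* of $F$ at $x$ if there are $z\in-\operatorname{int}K$, $t_0>0$ and a neighbourhood $U$ of $h$ such that

$$F(x+th')-F(x)\le tz\qquad\text{for }h'\in U,\ 0<t<t_0 .$$

Let $K(F,x)$ be the set of these directions. The argument of [2, Theorem 2] needs only the existence of the derivative at $x$, so it combines with Theorem 2 as follows.

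**Corollary 2.** *Let $X$ be separable, let $K$ be a closed normal Dini cone with interior points, and let $F:X\to Y$ be continuous and convex. For all $x$ outside a DC-small set, $F'(x,\cdot)$ is a bounded linear operator and*

$$K(F,x)=\{h\in X:\ F'(x,h)\in-\operatorname{int}K\}.$$

*Proof.* The proof of (a)⇒(d) did not use the dimension of $X$, so $N(F)$ is DC-small. Let $x\notin N(F)$. If $h\in K(F,x)$, then $F'(x,h)\le z$, and so $F'(x,h)\in-\operatorname{int}K$.

Conversely, let $F'(x,h)\in-\operatorname{int}K$. Then $z=\frac12Q_F(x,h,t_0)$ lies in $-\operatorname{int}K$ for some $t_0>0$. By continuity, $Q_F(x,h',t_0)\le z$ for $h'$ near $h$. Monotonicity extends this inequality to $0<t<t_0$. q.e.d.

## 6. Dini Cones

The Dini property holds far beyond weakly sequentially complete spaces. In cases (i)–(iii) below, the hypothesis on the space need not be related to the order in any way.

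**Theorem 3.** *Let $K$ be a closed normal cone in $Y$, and assume one of the following:*

(i) *$Y$ has no subspace isomorphic to $c_0$;*

(ii) *$Y$ is an Asplund space, that is, its separable subspaces have separable duals;*

(iii) *$Y$ is isomorphic to a subspace of a space with an unconditional basis;*

(iv) *$Y$ is a Banach lattice with positive cone $K$ and has no subspace isomorphic to $C[0,1]$.*

*Then every separable subspace of $Y$ has a Dini functional, so $K$ is a Dini cone. Moreover, every continuous convex operator from a separable Banach space to $Y$ is Gâteaux differentiable outside a DC-small set.*

*Proof.* The last assertion follows from the first. Indeed, let $p$ be a Dini functional for the span of $F(X)$. Applying it to the sequences $S_F(x,h,1/k)$ gives $N(F)=N(p\circ F)$.

In case (i), let $(y_k)$ be decreasing in $K$. Since $Y^*=K^*-K^*$, we have $\sum|y^*(y_k-y_{k+1})|<\infty$ for every $y^*\in Y^*$. By the Bessaga–Pełczyński theorem [12], a series with this property converges in a space without $c_0$. So $K$ is regular.

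In the other cases let $Z$ be a closed separable subspace. Consider a decreasing sequence $(y_k)$ in $K\cap Z$ which does not tend to zero. By Lemma 1, there are $c>0$ and $q\in B$ with $q(y_k)\ge c$ for all $k$. It suffices to find a countable subset of $K^*$, independent of the sequence, one of whose members detects it.

(ii) Choose $p_j\in B$ whose restrictions to $Z$ are norm dense in $B|_Z$. If $\|(q-p_j)|_Z\|\le c/(2\|y_1\|)$, then $p_j(y_k)\ge c/2$ for all $k$.

(iii) Write the restriction to $Y$ of each coordinate functional as a difference of two elements of $K^*$. Suppose that none of these countably many elements detects $(y_k)$. Then $y_k\to0$ coordinatewise. By the selection principle of [12], a subsequence is equivalent to a block basis, and hence is unconditional. Since it is bounded and $q(y_k)\ge c$, it is equivalent to the unit vector basis of $\ell_1$. But $(y_k)$ is weakly Cauchy, because $Y^*=K^*-K^*$. This is a contradiction.

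(iv) We use standard facts on Banach lattices [13]. Enlarging $Z$, we may assume that it is a closed separable sublattice. It contains $e\ge0$ such that $(y-ne)_+\to0$ for each $y\in K\cap Z$. By Kakutani's theorem, the ideal generated by $e$ in $Z$ is the space of continuous functions on a compact space, with unit ball $[-e,e]\cap Z$.

Take a countable subset of this ball which is dense in the norm of $Y$. It generates a closed unital subalgebra $C(\Omega)$ with $\Omega$ compact metric. The inclusion $J:C(\Omega)\to Y$ is bounded, and

$$\|J^*y^*\|=\sup\{|y^*(y)|:\ y\in[-e,e]\cap Z\}.$$

Rosenthal's theorem [14] states that an operator on such a space $C(\Omega)$, whose adjoint has nonseparable range, is an isomorphism on some copy of $C[0,1]$. Hence $J^*(B)$ is separable. Choose $p_j\in B$ with $(J^*p_j)$ dense in $J^*(B)$.

Take $n$ with $\|(y_1-ne)_+\|\le c/2$. Then $q(y_k\wedge ne)\ge c/2$ for all $k$. If $\|J^*(q-p_j)\|\le c/(4n)$, then $p_j(y_k)\ge p_j(y_k\wedge ne)\ge c/4$ for all $k$. q.e.d.

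For example, the space of convergent sequences with its usual cone belongs to the second class of Corollary 1.

The next result shows that the lattice assumption in (iv) cannot be dropped, even if $\ell_1$ is excluded. It also shows that Theorem 2 is false for $\dim X=1$. The space is modelled on the tree space of James [15], and the argument excluding $\ell_1$ is the customary one for such spaces.

**Theorem 4.** *There is a separable Banach space $Y$, ordered by a closed normal cone $K$ with interior points, such that:*

1. *$K$ is not a Dini cone;*
2. *$Y$ has no subspace isomorphic to $\ell_1$;*
3. *every convex operator $F:\mathbb R\to Y$ is differentiable outside a countable set.*

*Proof.* Let $\mathcal T$ be the set of finite words in $0$ and $1$, including the empty word. A *path* is the set of all initial segments of a finite or infinite word. Let $\mathcal A_n$ be the family of unions of $n$ paths, not necessarily distinct. Each $\mathcal A_n$ is compact in $\{0,1\}^{\mathcal T}$. Hence

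$$\Lambda=\{0\}\cup\{n^{-1/2}\mathbf 1_A:\ n\ge1,\ A\in\mathcal A_n\}$$

is compact in $[0,1]^{\mathcal T}$.

Put $e_\sigma(a)=a(\sigma)$ for $a\in\Lambda$ and $\sigma\in\mathcal T$. Let $Y$ be the closed span in $C(\Lambda)$ of the constants and the functions $e_\sigma$. Let $K$ consist of the nonnegative members of $Y$. This cone is closed and normal, and $1$ is an interior point. Formula (1) holds with $B$ the set of evaluations $\delta_a$, $a\in\Lambda$.

For $A\in\mathcal A_n$ and $a=n^{-1/2}\mathbf 1_A$ put $\phi_A=\sqrt n\,(\delta_a-\delta_0)$. On finite sums,

$$\phi_A\Big(r+\sum r_\sigma e_\sigma\Big)=\sum_{\sigma\in A}r_\sigma .$$

So $\phi_A$ does not depend on $n$, and $\|\phi_A\|\le2\sqrt n$. Taking finite paths, we see that the coefficient of $e_\sigma$ defines a bounded functional $\gamma_\sigma$. Distinct paths have finite intersection. Hence, if $b_1,\dots,b_l$ are the distinct infinite paths among those forming $A$, then

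$$\phi_A-\sum_{i=1}^l\phi_{b_i}\in\operatorname{span}\{\gamma_\sigma:\sigma\in\mathcal T\}. \tag{10}$$

*Assertion 1.* Put $w_k(s)=e_\sigma$, where $\sigma$ consists of the first $k$ binary digits of $s\in[0,1)$. These step functions decrease and have norm $1$ at each point. A set in $\mathcal A_n$ contains at most $\min(n,2^k)$ words of length $k$. Therefore

$$\Big\|\int_0^1w_k\Big\|\le2^{-k}\sup_n\frac{\min(n,2^k)}{\sqrt n}=2^{-k/2}.$$

So condition (b) of Theorem 2 fails.

*Assertion 2.* Suppose that $(y_m)$ is equivalent to the unit vector basis of $\ell_1$. Passing to differences of a subsequence and scaling, we may assume that $\|y_m\|\le1$, $\delta_0(y_m)\to0$ and $\gamma_\sigma(y_m)\to0$ for all $\sigma$.

Fix $\varepsilon>0$. If an infinite path $b$ satisfies $\limsup|\phi_b(y_m)|>\varepsilon$, pass to a subsequence along which $\phi_b(y_m)$ has a limit of modulus greater than $\varepsilon$. Repeat this with new paths as long as possible. If $n$ of the limits have the same sign, then (10), applied to the union of these paths, gives $n\varepsilon\le2\sqrt n$. So the process stops.

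Do this for $\varepsilon=1,\frac12,\frac13,\dots$ and take a diagonal subsequence. Along it, $\phi_b(y_m)$ converges for every infinite path $b$. By (10), $(y_m)$ converges pointwise on $\Lambda$. By dominated convergence it is weakly Cauchy, which is impossible for an $\ell_1$ basis.

*Assertion 3.* For $y^*\in Y^*$ the function $y^*\circ F$ is a difference of convex functions. Let $j(y^*,t)$ be its right derivative minus its left derivative at $t$. There is a countable set $C$ outside which $j(\delta_0,t)=0$ and $j(\gamma_\sigma,t)=0$ for all $\sigma$.

For $t\notin C$ and every infinite path $b$ we have $j(\phi_b,t)=j(\delta_{\mathbf 1_b},t)\ge0$. For $a=n^{-1/2}\mathbf 1_A$, relation (10) gives

$$j(\delta_a,t)=n^{-1/2}\sum_{i=1}^lj(\phi_{b_i},t),\qquad t\notin C. \tag{11}$$

By Lemma 1(i), Lemma 3(i) and (11), each $t\in N(F)\setminus C$ has an infinite path $b$ with $j(\phi_b,t)>0$.

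Suppose that $n$ distinct points of $[-R,R]\setminus C$ each have such a path with jump at least $\varepsilon$. Let $A$ be the union of these $n$ paths. By (11), the jumps of the convex function $\delta_a\circ F$ at these points add up to at least $\varepsilon\sqrt n$. Hence

$$\varepsilon\sqrt n\le\|F(R+1)-F(R)\|+\|F(-R)-F(-R-1)\| .$$

For each $\varepsilon$ and $R$ there are thus only finitely many such points. So $N(F)$ is countable. q.e.d.

## 7. Conclusions

For locally order bounded convex operators on a separable Banach space of dimension at least two, closed normal cones fall into three classes. Regular cones give directional derivatives everywhere. For the other Dini cones, the sets on which directional derivatives can fail are exactly the exceptional sets of the scalar differentiability theory. Every remaining cone admits a strictly larger class of exceptional sets, and this need not be visible from operators of one variable. We have not described all the exceptional sets of a given cone of the third class.

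## References

1. Valadier, M., Sous-Différentiabilité de Fonctions Convexes à Valeurs dans un Espace Vectoriel Ordonné, Mathematica Scandinavica, Vol. 30, 1972, pp. 65–74.
2. Topchishvili, A.L., Maisuradze, V.G., and Ehrgott, M., Convex Operators in Vector Optimization: Directional Derivatives and the Cone of Decrease Directions, Preprint, University of Kaiserslautern.
3. Borwein, J.M., Continuity and Differentiability Properties of Convex Operators, Proceedings of the London Mathematical Society (3), Vol. 44, 1982, pp. 420–444.
4. Németh, A.B., On the Subdifferentiability of Convex Operators, Journal of the London Mathematical Society (2), Vol. 34, 1986, pp. 552–558.
5. Bednarczuk, E.M., and Leśniewski, K., On Weakly Sequentially Complete Banach Spaces, arXiv:1602.04718.
6. Leśniewski, K., On Directional Derivatives for Cone-Convex Functions, arXiv:1710.01510.
7. Zajíček, L., On the Differentiation of Convex Functions in Finite and Infinite Dimensional Spaces, Czechoslovak Mathematical Journal, Vol. 29, 1979, pp. 340–348.
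8. Kirov, N.K., Generic Fréchet Differentiability of Convex Operators, Proceedings of the American Mathematical Society, Vol. 94, 1985, pp. 97–102.
9. Veselý, L., and Zajíček, L., On Differentiability of Convex Operators, Journal of Mathematical Analysis and Applications, Vol. 402, 2013, pp. 12–22.
10. Aliprantis, C.D., and Tourky, R., Cones and Duality, American Mathematical Society, Providence, 2007.
11. Glück, J., Increasing Sequences in Ordered Banach Spaces – New Theorems and Open Problems, arXiv:2409.19768.
12. Bessaga, C., and Pełczyński, A., On Bases and Unconditional Convergence of Series in Banach Spaces, Studia Mathematica, Vol. 17, 1958, pp. 151–164.
13. Schaefer, H.H., Banach Lattices and Positive Operators, Springer, Berlin, 1974.
14. Rosenthal, H.P., On Factors of $C[0,1]$ with Non-Separable Dual, Israel Journal of Mathematics, Vol. 13, 1972, pp. 361–378; Correction, Vol. 21, 1975, pp. 93–94.
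15. James, R.C., A Separable Somewhat Reflexive Banach Space with Nonseparable Dual, Bulletin of the American Mathematical Society, Vol. 80, 1974, pp. 738–743.
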